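# On the Angle of a Paramonotone Operator and the Optimal Rate of High-Order Methods

Claude

*Autonomous unpublished manuscript*

We attach to a monotone operator an angle $\theta\in[0,\pi/2]$, defined by inequalities on finite subsets of its graph. Gradients of convex functions have angle $0$, every monotone operator has angle $\pi/2$, and an affine operator has an angle below $\pi/2$ exactly when it is paramonotone. Consider a variational inequality on a compact convex set, whose operator has angle $\theta$ and a Lipschitz derivative of order $p-1$. We construct an interior point method which reaches a gap $O(N^{-(3p+1)/2+2\theta/\pi})$ with $O(N)$ evaluations of the operator and its derivatives, provided that its auxiliary problems are solved exactly. The norm and the strongly convex Bregman function are arbitrary. We prove that, for every $p$ and $\theta$, no deterministic method has a better exponent on Euclidean balls of large dimension. If only the Jacobian matrices are assumed to have angle $\theta$, we obtain the rate $O(N^{-(3p+1)/2+(p+1)\theta/\pi})$, which we do not claim to be optimal for $p\ge2$.

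Keywords: variational inequalities, paramonotone operators, Bregman distances, high-order methods, oracle complexity

Mathematics Subject Classification: 47H05, 90C33, 90C60

## 1. Introduction

Let $C\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $T$ be continuous and monotone in $C$. The problem VIP$(T,C)$ asks for $x\in C$ such that $\langle T(x),y-x\rangle\ge0$ for all $y\in C$. Its solutions are the zeros of the nonnegative function
$$\operatorname{gap}(x)=\max_{y\in C}\langle T(y),x-y\rangle .$$

The operator is paramonotone if, in addition, $\langle T(x)-T(y),x-y\rangle$ vanishes only when $T(x)=T(y)$. This property was used in [6] and [9] to carry interior point methods with Bregman distances from convex minimization over to variational inequalities. Iusem [12] showed that a $\mathcal C^1$ monotone operator is paramonotone when, at each point, its Jacobian vanishes on the kernel of its symmetric part. For affine operators this condition is also necessary.

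Paramonotonicity is thus a qualitative way of saying that an operator resembles a gradient. We ask how much of the speed of convex minimization follows from a quantitative resemblance. Fix an integer $p\ge1$ and a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. Suppose that $T$ is of class $\mathcal C^{p-1}$ near $C$, and that its Taylor polynomial $T_x$ of degree $p-1$ at $x$ satisfies
$$\|T(y)-T_x(y)\|_*\le L\|y-x\|^p\qquad(x,y\in C)\tag{1.1}$$
with $L>0$. An *evaluation* at $x$ returns $T_x$. Newton-type methods correspond to $p=2$.

The two extreme cases are understood in the Euclidean setting. For convex minimization the optimal rate after $N$ evaluations is $N^{-(3p+1)/2}$ ([2], [13], [16]). For monotone operators the rate $N^{-(p+1)/2}$ (see [1]) was recently improved to the optimal $N^{-(3p-1)/2}$ ([20], [21]). Between these cases there are first-order results, which are local [4] or use a decomposition of the operator into a gradient and a monotone remainder [14].

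In Section 2 we define operators of angle $\theta$. These classes increase from the subdifferentials, at $\theta=0$, to all monotone operators, at $\theta=\pi/2$. Our main result, contained in Theorems 4.2 and 6.1, is that the optimal rate for operators of angle $\theta$ satisfying (1.1) is
$$N^{-\left(\frac{3p+1}{2}-\frac{2\theta}{\pi}\right)}.\tag{1.2}$$
The upper bound holds for every norm and every strongly convex Bregman function. It counts evaluations only, and assumes that auxiliary problems involving Taylor polynomials are solved exactly. The lower bound concerns deterministic methods on Euclidean balls of dimension at least $2N+2$.

The asymmetry of the operator therefore costs the same amount $2\theta/\pi$ at every order, and every angle below $\pi/2$ permits a rate which is impossible for general monotone operators. Our concern is the range $p\ge2$, $0<\theta<\pi/2$, where we know of no earlier result of this kind. At $\theta=\pi/2$ we also obtain the exponent of [20] and [21] with general Bregman distances, for which the best exponent known to us was $(p+1)/2$ [1].

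Section 3 presents the method in terms of two matrices of coefficients, and Section 4 chooses them explicitly. In Section 5 we make a different choice under a weaker, pointwise hypothesis on the Jacobian, which is a uniform version of Iusem's condition. The loss in the exponent is then at most $(p+1)\theta/\pi$. Section 6 contains the lower bound.

For a real square matrix $A$ we write $\tilde A=\frac12(A+A^\top)$ and $\hat A=\frac12(A-A^\top)$. The Jacobian of $T$ is $J_T$, the vector of ones is $\mathbf 1$, and $S$ is the lower shift matrix ($Se_k=e_{k+1}$, with last column zero). In Sections 2 and 6 the norm is Euclidean. The symbol $c_p$ denotes positive constants depending only on $p$.

## 2. The angle of a monotone operator

**Definition 2.1.** Let $\theta\in[0,\pi/2]$. A real square matrix $A$ is

(i) *$\theta$-sectorial* if $\xi^*A\xi\in\{re^{i\psi}:r\ge0,\ |\psi|\le\theta\}$ for all complex vectors $\xi$,

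(ii) a *Laplacian* if its off-diagonal entries are nonpositive and all its row and column sums vanish.

Condition (i) is equivalent to
$$\tilde A\succeq0,\qquad \sin\theta\,\tilde A\pm i\cos\theta\,\hat A\succeq0.\tag{2.1}$$
It passes from $A$ to $A^\top$ and to $E^\top AE$, for any real matrix $E$.

**Definition 2.2.** A point-to-set operator $T$ *has angle $\theta$* in $C$ if
$$\sum_{k,j}M_{kj}\langle u_k,x_j\rangle\ge0\tag{2.2}$$
for all finite families $x_k\in C$, $u_k\in T(x_k)$ and all $(\pi/2-\theta)$-sectorial Laplacians $M$ of the corresponding size.

An operator of angle $\theta$ also has every larger angle. For gradients, inequalities of the form (2.2) are classical in stability theory ([18], [19]). A different notion of phase for nonlinear systems, also based on sectors, is studied in [10].

**Proposition 2.3.**

(i) *$T$ has angle $\pi/2$ iff it is monotone, and angle $0$ iff it is cyclically monotone.*

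(ii) *Having angle $\theta$ is preserved by sums, positive multiples, inversion, and passage to $x\mapsto E^\top T(Ex+c)$.*

(iii) *If $T$ is $\mu$-strongly monotone and $\Lambda$-Lipschitz, with $0<\mu<\Lambda$, then it has angle $\arccos(\mu/\Lambda)$.*

**Proof.** (i) For a symmetric Laplacian, the sum in (2.2) equals
$$\sum_{k<j}|M_{kj}|\langle u_k-u_j,x_k-x_j\rangle.\tag{2.3}$$
Hence the $0$-sectorial Laplacians are the symmetric ones, and the first claim follows. Also, every Laplacian is $\pi/2$-sectorial. Taking $M=I-\Pi$, with $\Pi$ a cyclic permutation, shows that angle $0$ implies cyclic monotonicity. Conversely, a cyclically monotone operator is contained in the subdifferential of a convex function $f$. The sum in (2.2) is then
$$\sum_{k\ne j}|M_{kj}|\langle u_k,x_k-x_j\rangle\ge\sum_{k\ne j}|M_{kj}|(f(x_k)-f(x_j))=0.$$

(ii) For inversion, replace $M$ by $M^\top$. The other claims follow from bilinearity and $M\mathbf 1=0$.

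(iii) Let $\cos\theta=\mu/\Lambda$. Split the sum in (2.2) as $\mathcal S(u,x)+\mathcal K(u,x)$, according to $M=\tilde M+\hat M$, and put $v_k=u_k-\mu x_k$. By (2.3),
$$\mathcal S(u,x)\ge\mu\,\mathcal S(x,x),\qquad \mathcal S(v,v)\le(\Lambda^2-\mu^2)\,\mathcal S(x,x).$$
Since $\mathcal K(x,x)=0$, sectoriality of $M$ gives
$$|\mathcal K(u,x)|=|\mathcal K(v,x)|\le\cot\theta\sqrt{\mathcal S(v,v)\mathcal S(x,x)}\le\mu\,\mathcal S(x,x).\qquad\square$$

For instance, let $f$ be convex and let each $G_j$ satisfy (iii). Then $\nabla f(x)+\sum_jE_j^\top G_j(E_jx)$ has angle $\arccos(\mu/\Lambda)$, however singular the matrices $E_j$ may be. Next we relate the angle to the conditions of [12].

**Proposition 2.4.**

(i) *If $A$ is $\theta$-sectorial, then $x\mapsto Ax+c$ has angle $\theta$.*

(ii) *If $T\in\mathcal C^1(C)$ has angle $\theta$ in $C$, then $J_T(x)$ is $\theta$-sectorial for all $x\in C$.*

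(iii) *$A$ is $\theta$-sectorial for some $\theta<\pi/2$ iff $\tilde A\succeq0$ and $\ker\tilde A\subset\ker A$.*

**Proof.** (i) The matrix $G_{kj}=\langle Ax_k,x_j\rangle$ is $\theta$-sectorial. For $0<\theta<\pi/2$,
$$\sum_{k,j}M_{kj}G_{kj}=\operatorname{tr}\big[(\tilde M+i\tan\theta\,\hat M)(\tilde G+i\cot\theta\,\hat G)\big]\ge0,$$
since both factors are positive semidefinite by (2.1). At the endpoints one of $M,G$ is symmetric, and the sum is $\operatorname{tr}(\tilde M\tilde G)\ge0$.

(ii) By continuity we may assume $\theta>0$ and $x\in\operatorname{int}C$. Take $\ell\ge3$ with $\pi/\ell\le\theta$, and $\lambda\in[0,1]$ with $\frac{1-\lambda}{1+\lambda}=\tan(\pi/\ell)\cot\theta$. Let $\Pi$ be the cyclic shift of order $\ell$. The Laplacian $M=(1+\lambda)I-\Pi-\lambda\Pi^\top$ is normal, with eigenvalues
$$(1+\lambda)(1-\cos\psi)-i(1-\lambda)\sin\psi,\qquad \psi\in(2\pi/\ell)\mathbb Z.$$
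So $M$ is $(\pi/2-\theta)$-sectorial, and the eigenvalue $\kappa\neq0$ for $\psi=2\pi/\ell$ lies on the boundary of that sector.

Apply (2.2) at $x_k=x+\varepsilon\operatorname{Re}(e^{2\pi ik/\ell}\xi)$, divide by $\varepsilon^2$ and let $\varepsilon\to0$. This gives $\operatorname{Re}(\bar\kappa\,\xi^*J_T(x)\xi)\ge0$. Together with the same inequality for $\bar\xi$, it proves the claim.

(iii) Suppose that (2.1) holds with $0<\theta<\pi/2$, and let $v\in\ker\tilde A$ be real. The semidefinite matrix $\sin\theta\,\tilde A+i\cos\theta\,\hat A$ has zero quadratic form at $v$, so it annihilates $v$. Hence $Av=0$. Conversely, if $\tilde A\succeq0$ and the Hermitian matrix $i\hat A$ vanishes on $\ker\tilde A$, then $\tilde A\pm i\varepsilon\hat A\succeq0$ for small $\varepsilon>0$. $\square$

By [12, Proposition 3.2], the condition in (iii) characterizes paramonotone affine operators (see [5] for other characterizations). These are therefore exactly the affine operators with an angle below $\pi/2$. By [12, Proposition 4.2], a $\mathcal C^1$ operator whose Jacobians all satisfy that condition is paramonotone. This covers every $\mathcal C^1$ operator with an angle below $\pi/2$.

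We close the section with some standard facts on fractional powers. For $0\le b\le1$,
$$(1-z)^b=1-\sum_{m\ge1}\beta_mz^m,\qquad \beta_m\ge\beta_{m+1}\ge0,\qquad\sum_m\beta_m\le1.\tag{2.4}$$
If $X$ is nilpotent, $(I-X)^r$ is defined for all real $r$ by the binomial series.

**Proposition 2.5.** *If $X$ is a real nilpotent matrix with $\|X\|\le1$, and $|r|\le1$, then $(I-X)^r$ is $|r|\pi/2$-sectorial.*

**Proof.** For $|z|=1$,
$$K(z)=\sum_{m\ge0}\bar z^mX^m+\sum_{m\ge1}z^m(X^\top)^m=(I-zX^\top)^{-1}(I-X^\top X)(I-\bar zX)^{-1}\succeq0.$$
For $0<t<1$, the matrix $(I-tX)^r$ is the mean of $(1-tz)^rK(z)$ over the unit circle. Since $|\arg(1-tz)^r|\le|r|\pi/2$, the claim follows on letting $t\to1$. $\square$

## 3. An interior point method of order $p$

In Sections 3–5, $T$ is monotone in the compact convex set $C$ and satisfies (1.1). Let $h$ be continuous on $C$ and $1$-strongly convex for $\|\cdot\|$. We allow two situations:

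- $h$ is $\mathcal C^1$ in $C^\circ=\operatorname{int}C$ and its gradient diverges at the boundary. All iterates will then be interior.
- $h$ is $\mathcal C^1$ near $C$, and $C^\circ=C$.

The Bregman distance is $D(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle\ge\frac12\|y-x\|^2$. It satisfies
$$\langle\nabla h(q)-\nabla h(w),y-q\rangle=D(y,w)-D(y,q)-D(q,w).\tag{3.1}$$
Let $\nabla h^*(\xi)\in C^\circ$ be the minimizer of $h-\langle\xi,\cdot\rangle$ on $C$. It depends continuously on $\xi$, and $q=\nabla h^*(\xi)$ satisfies $\langle\nabla h(q)-\xi,y-q\rangle\ge0$ for all $y\in C$. Fix $z_0\in C^\circ$ and put $\Theta=\max_{y\in C}D(y,z_0)$.

We first describe an inner procedure, which approximates one proximal step. Its data are $z\in C^\circ$, $\rho>0$ and a continuous monotone operator $F$ whose Taylor polynomials satisfy
$$\|F(q)-F_w(q)\|_*\le\tfrac16\rho^{1-p}\|q-w\|^p\qquad(q,w\in C).\tag{3.2}$$
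Start with $w=z$. A step consists of finding $q\in C$ such that
$$q=\nabla h^*\Big(\frac{\nabla h(z)+\lambda\nabla h(w)-F_w(q)}{1+\lambda}\Big),\qquad\lambda=\Big(\big(\|q-w\|/\rho\big)^{2p-2}-1\Big)^+,\tag{3.3}$$
where $\lambda=0$ if $p=1$. Such a $q$ exists by Brouwer's theorem. If $\|q-w\|>\rho$, call the step *long*, replace $w$ by $q$ and repeat. Otherwise stop, and return $q$ and $z^+=\nabla h^*(\nabla h(z)-F(q))$.

**Proposition 3.1.** *The procedure stops. If $(q,z^+)$ is its output, it has made at most $8D(q,z)/\rho^2$ long steps, and for all $y\in C$*
$$\langle F(q),q-y\rangle+D(q,z)\le D(y,z)-D(y,z^+)+\rho^2/72.\tag{3.4}$$

**Proof.** Call $\bar q\in C^\circ$ a reference point if there is $\bar e$, with $\|\bar e\|_*\le\rho/6$, such that
$$\langle F(\bar q)-\bar e+\nabla h(\bar q)-\nabla h(z),y-\bar q\rangle\ge0\qquad(y\in C).\tag{3.5}$$
We claim that each long step decreases $D(\bar q,\cdot)$ by at least $\rho^2/8$.

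Consider a long step from $w$ to $q$. Put $s=\|q-w\|$, $e=F(q)-F_w(q)$, $\Delta=D(\bar q,w)$ and $\Delta'=D(\bar q,q)$. Test the optimality condition of (3.3) at $\bar q$, test (3.5) at $q$, and add. Monotonicity and (3.1) give
$$\Delta'+D(q,\bar q)\le\langle e-\bar e,q-\bar q\rangle+\lambda(\Delta-\Delta'-s^2/2).$$
By (3.2) and $s>\rho$, we have $\|e-\bar e\|_*^2\le(1+\lambda)s^2/9$. Young's inequality therefore yields
$$\Delta'\le(1+\lambda)s^2/18+\lambda(\Delta-\Delta'-s^2/2).$$
On the other hand $s^2\le4(\Delta+\Delta')$, that is, $\Delta'\ge s^2/8-(\Delta-\Delta')/2$. Hence
$$(\lambda+\tfrac12)(\Delta-\Delta')\ge\big(\tfrac49\lambda+\tfrac5{72}\big)s^2\ge(\lambda+\tfrac12)s^2/8,$$
and the claim follows.

A fixed point of $\nabla h^*(\nabla h(z)-F(\cdot))$ is a reference point, so the procedure stops. In its last step $\lambda=0$. Thus the output $q$ is also a reference point, with $\bar e=F(q)-F_w(q)$. The claim applied to this point bounds the number of long steps.

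Finally, the definition of $z^+$ and (3.5) give, respectively,
$$\langle F(q),z^+-y\rangle\le D(y,z)-D(y,z^+)-D(z^+,z),$$
$$\langle F(q)-\bar e,q-z^+\rangle\le D(z^+,z)-D(z^+,q)-D(q,z).$$
Add these and use $\langle\bar e,q-z^+\rangle-D(z^+,q)\le\frac12\|\bar e\|_*^2$. $\square$

The outer iteration is governed by two matrices.

**Definition 3.2.** A pair $(M,P)$ of $N\times N$ matrices is *admissible for $T$ with constant $\gamma>0$* if

(i) $\sum_{k,j}M_{kj}\langle T(x_k)-T(y),x_j-y\rangle\ge0$ for all $x_1,\dots,x_N,y\in C$,

(ii) $P$ is lower triangular with nonnegative entries, and $P\mathbf 1=\mathbf 1$,

(iii) $\nu=M^\top\mathbf 1$ has nonnegative entries, whose sum $|\nu|$ is positive,

(iv) $W=(MP)^\top$ is lower triangular, with $W_{kk}\ge0$ and $W_{kk}P_{kk}^p\le\gamma|\nu|$ for all $k$.

Given such a pair, put $\rho=\sqrt{\Theta/N}$ and $\tau=\rho^{1-p}/(6L\gamma|\nu|)$. For $k=1,\dots,N$, run the inner procedure with $z=z_{k-1}$ and the operator
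$$F^k(q)=\tau W_{kk}\,T\Big(\sum_{j<k}P_{kj}q_j+P_{kk}q\Big)+\tau\sum_{j<k}W_{kj}T(x_j).$$
Call its output $(q_k,z_k)$, and set $x_k=\sum_{j\le k}P_{kj}q_j$. The method returns $\bar x=\sum_k\nu_kx_k/|\nu|$.

The update of $z_k$ is the extragradient correction of [17]. Fixing the outer parameters in advance and bounding only the total number of inner steps is an idea of Kovalev and Gasnikov [13].

**Proposition 3.3.** *If $(M,P)$ is admissible with constant $\gamma$, the method makes at most $11N$ evaluations, all in $C^\circ$, and*
$$\operatorname{gap}(\bar x)\le\max_{y\in C}\frac1{|\nu|}\sum_{k,j}M_{kj}\langle T(x_k),x_j-y\rangle\le7\gamma L\,\Theta^{(p+1)/2}N^{-(p-1)/2}.\tag{3.6}$$

**Proof.** Each $F^k$ is monotone, and it satisfies (3.2) by (iv) and the choice of $\tau$. Since $MP=W^\top$ and $P\mathbf 1=\mathbf 1$, condition (i) gives
$$\sum_k\langle F^k(q_k),q_k-y\rangle=\tau\sum_{k,j}M_{kj}\langle T(x_k),x_j-y\rangle\ge\tau|\nu|\langle T(y),\bar x-y\rangle.\tag{3.7}$$
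Summing (3.4), we get
$$\sum_k\langle F^k(q_k),q_k-y\rangle+\sum_kD(q_k,z_{k-1})\le\tfrac{73}{72}\Theta.\tag{3.8}$$
These two relations imply (3.6).

Now let $y$ solve VIP$(T,C)$; a solution exists by compactness. Then (3.7) is nonnegative, so (3.8) bounds $\sum_kD(q_k,z_{k-1})$ by $\frac{73}{72}\Theta$. By Proposition 3.1 there are at most $9N$ long steps in all. Each outer iteration needs two more evaluations, one for its last step and one at $x_k$. $\square$

## 4. The case of operators of angle $\theta$

Put $b=2\theta/\pi$. Let $a_k^{(r)}=\prod_{j=1}^{k-1}(j+r)/j$ be the coefficient of $z^{k-1}$ in $(1-z)^{-r-1}$, so that $(I-S)^ba^{(r)}=a^{(r-b)}$. Set
$$A_k=a_k^{(p+1)}=\binom{k+p}{p+1},\qquad a_k=a_k^{(p)}=A_k-A_{k-1},\qquad H_k=a_k^{(p+1-b)},$$
with $A_0=0$. Writing $A=\operatorname{diag}(A_k)$ and $H=\operatorname{diag}(H_k)$, define
$$M=A(I-S^\top)^bH^{-1}(I-S)A,\qquad P=A^{-1}(I-S)^{-1}\operatorname{diag}(a_k).\tag{4.1}$$
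Then $W=\operatorname{diag}(a_k/H_k)(I-S)^bA$, and the method takes the form
$$x_k=\frac{A_{k-1}x_{k-1}+a_kq_k}{A_k},\qquad F^k(q_k)=\frac{\tau a_k}{H_k}\Big(A_kT(x_k)-\sum_{j<k}\beta_{k-j}A_jT(x_j)\Big).$$
Thus it is driven by a difference of fractional order $b$ of the weighted values of $T$. For $b=0$ this is the usual averaging of accelerated methods (cf. [11]). For $b=1$ a similar differencing is used for games with linear utilities in [8].

**Proposition 4.1.** *If $T$ has angle $\theta$ in $C$, the pair (4.1) is admissible with $\nu=A_Ne_N$ and $\gamma=(p+1)^{p+1}N^{b-p-1}$.*

**Proof.** Let $B=H^{-1/2}SH^{1/2}$. Since $H_k$ increases, $B$ is a shift with weights in $(0,1]$. We have
$$M=AH^{-1/2}M_0H^{-1/2}A,\qquad M_0=(I-B^\top)^b(I-B)=(I-B)^\top(I-B^\top)^{b-1}(I-B).$$
By Proposition 2.5, $M$ is sectorial with angle $(1-b)\pi/2=\pi/2-\theta$.

Next we examine the signs of its entries. By (2.4),
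$$M_0^\top=I+\beta_1B^\top B-B^\top-\sum_{m\ge1}(\beta_mI-\beta_{m+1}B^\top B)B^m.$$
The matrix $B^\top B$ is diagonal with entries in $[0,1]$. Hence the off-diagonal entries of $M_0$, and of $M$, are nonpositive.

Since $(I-S)^bA\mathbf 1=H\mathbf 1$, the column sums are
$$M^\top\mathbf 1=A(I-S^\top)\mathbf 1=A_Ne_N.$$
The row sums are $M\mathbf 1=A(I-S^\top)^bv$, where $v_k=a_k/H_k$ is positive and nonincreasing. They are nonnegative by (2.4).

With $E=[-\mathbf 1\ \ I]$, it follows that $E^\top ME$ is a $(\pi/2-\theta)$-sectorial Laplacian of order $N+1$. Inequality (2.2) for this matrix and the points $y,x_1,\dots,x_N$ is condition (i) of Definition 3.2. Conditions (ii) and (iii) are now clear.

For (iv), note that $a_k/A_k=(p+1)/(k+p)$ and
$$\frac{A_k}{H_k}=\prod_{j<k}\Big(1+\frac b{j+p+1-b}\Big)\le\exp\Big(b\sum_{j<k}\frac1{j+1}\Big)\le k^b.$$
Therefore
$$W_{kk}P_{kk}^p=\frac{A_k}{H_k}\,A_k\Big(\frac{p+1}{k+p}\Big)^{p+1}\le\frac{(p+1)^{p+1}}{(p+1)!}N^b,$$
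while $|\nu|=A_N\ge N^{p+1}/(p+1)!$. $\square$

**Theorem 4.2.** *Let $C$ and $h$ be as in Section 3. Suppose that $T$ satisfies (1.1) and has angle $\theta$ in $C$. Then the method with the matrices (4.1) makes at most $11N$ evaluations, and its last iterate satisfies*
$$\operatorname{gap}(x_N)\le7(p+1)^{p+1}\,\frac{L\,\Theta^{(p+1)/2}}{N^{(3p+1)/2-2\theta/\pi}}.$$
*For $\theta=\pi/2$, that is, for any monotone $T$ satisfying (1.1), the same bound holds for the larger quantity $\max_{y\in C}\langle T(x_N),x_N-y\rangle$.*

**Proof.** The first claim follows from Propositions 3.3 and 4.1. If $b=1$, then $M-A_Ne_Ne_N^\top$ is a symmetric Laplacian. By (2.3), the middle term of (3.6) is then at least $\max_y\langle T(x_N),x_N-y\rangle$. $\square$

## 5. The case of operators with sectorial Jacobian

We now assume only that $T$ is $\mathcal C^1$ near $C$ and that $J_T(x)$ is $\theta$-sectorial for all $x\in C$, with $0<\theta\le\pi/2$. To obtain an inequality between distant points from this pointwise hypothesis, we span a surface over the iterates and integrate along it. Representing a nonlocal operator through such an extension is a familiar device (see [7]).

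Let $\Omega=(1,2N)\times(0,N)$, with points $\zeta=t+is$ and lower side $\Gamma$. Put
$$\eta_j(t)=(1-|t-j|)^+,\qquad R=\begin{bmatrix}\sin\theta&\cos\theta\\-\cos\theta&\sin\theta\end{bmatrix}.$$
For $Y=(Y_0,Y_1,\dots,Y_N)$ and $Z$ in $H^1(\Omega)\times\mathbb R^N$, define
$$\mathcal B(Y,Z)=\int_\Omega t^{p+1}\langle R\nabla Y_0,\nabla Z_0\rangle+\sum_{j=1}^N\int_\Gamma t^{p+1}\eta_j\,(Y_j-Y_0)(Z_j-Z_0)\,dt+\sum_{j=1}^Nj^pY_jZ_j.$$
This form is bounded, and it is coercive by the Poincaré inequality with a trace term. By the Lax–Milgram theorem, for each $v\in\mathbb R^N$ there is a unique $Ev\in H^1(\Omega)$ such that $\mathcal B((Ev,v),(Z_0,0))=0$ for all $Z_0$. Hence
$$g^\top Mv=\mathcal B((Ev,v),(Z_0,g))\tag{5.1}$$
defines a matrix $M$, independently of $Z_0$, and $\tilde M$ is positive definite.

Positive parts are taken componentwise, and they satisfy
$$\mathcal B(Y^+,Y^+)\le\mathcal B(Y,Y^+).\tag{5.2}$$
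This gives a maximum principle: *if $0\le v_j\le1$ for $j$ in a set $I$, and $(Mv)_j=0$ for $j\notin I$, then $Y=(Ev,v)$ satisfies $0\le Y\le1$.* Indeed, for $Z=(Y-1)^+$ we have $\mathcal B(Y,Z)=0$, so $\mathcal B(Z,Z)\le-\mathcal B(1,Z)\le0$ and $Z=0$. The same argument applies to $(-Y)^+$.

**Proposition 5.1.** *The matrix $M$ satisfies Definition 3.2(i), and $(M^\top\mathbf 1)_j=j^p$.*

**Proof.** The second claim follows from (5.1) with $Z_0=1$ and $g=\mathbf 1$.

For the first, put $Y_j=x_j-y$ for $j\ge1$, and $Y_0=\sum_j(Ee_j)Y_j$. The maximum principle gives $Ee_j\ge0$ and $\sum_jEe_j\le1$, so $y+Y_0$ takes values in $C$. Put $Z_j=T(y+Y_j)-T(y)$ for $0\le j\le N$. The sum in Definition 3.2(i) is $\mathcal B(Y,Z)$, added over the $n$ coordinates.

The second and third terms of $\mathcal B$ are nonnegative by monotonicity. With $\xi=\partial_tY_0+i\partial_sY_0$ and $J=J_T(y+Y_0)$, the chain rule shows that the first integrand is
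$$t^{p+1}\big(\sin\theta\operatorname{Re}\xi^*J\xi-\cos\theta\operatorname{Im}\xi^*J\xi\big)\ge0.\qquad\square$$

Gaussian elimination from the last index gives $M=U^\top\operatorname{diag}(d_k)V$, where $U,V$ are unit lower triangular and $d_k>0$. Put $\delta=V\mathbf 1$ and $\alpha=1-\theta/\pi\in[\frac12,1)$.

**Proposition 5.2.** *The off-diagonal entries of $V$ are nonpositive, $d_k\le c_pk^{p+1}$, and $0\le\delta_k\le c_pk^{-\alpha}$.*

**Proof.** Prescribe $v_j$ for $j<k$, and determine the other entries by $(Mv)_j=0$ for $j\ge k$. Then $(Vv)_k=0$. If the prescribed values are those of $e_j$, the maximum principle gives $V_{kj}=-v_k\le0$. If they all equal $1$, it gives $\delta_k=1-v_k\in[0,1]$. For this last choice put $Y=1-(Ev,v)$. Then $0\le Y\le1$, $Y_j=0$ for $1\le j<k$, $Y_k=\delta_k$, and
$$\mathcal B(Y,Z)=\sum_{j\ge k}j^pZ_j\quad\text{whenever }Z_1=\dots=Z_{k-1}=0.\tag{5.3}$$

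Similarly, take $v_j=0$ for $j<k$, $v_k=1$ and $(Mv)_j=0$ for $j>k$. Then
$$d_k=(Mv)_k=\int_\Gamma t^{p+1}\eta_k(1-Ev)\,dt+k^p\le c_pk^{p+1}.$$
It remains to bound $Y_k$ for $k\ge8$, which we do by constructing a barrier.

*Step 1: a harmonic function.* Write $\partial=\cos\theta\,\partial_t-\sin\theta\,\partial_s$ for the outward conormal derivative on $s=0$. On the closed upper unit half-disc consider
$$\Phi(\zeta)=\frac1{\sin\theta}\Big(\operatorname{Im}(e^{i\theta}\zeta^\alpha)-\frac{t\sin\theta+2s}8\Big).$$
Direct differentiation gives the following:

- $\sin\theta\,|\nabla\Phi|\ge\frac12-\frac{\sqrt5}8\ge\frac15$;
- on the positive axis, $\Phi=t^\alpha-t/8$ and $\partial\Phi\ge\frac18$;
- on the negative axis, $\partial\Phi\ge-|t|^{\alpha-1}$.

Also $\Phi(\zeta)\ge|\zeta|/8$. To see this, write $\zeta=re^{i(\pi-\psi)}$, so that $\operatorname{Im}(e^{i\theta}\zeta^\alpha)=r^\alpha\sin\alpha\psi$. By concavity, $\sin\alpha\psi$ is at least $\frac12\sin\psi$ and at least $\frac\psi\pi\sin\theta$. Averaging these two bounds gives $\Phi\ge r(\frac\psi{2\pi}+\frac18\cos\psi)\ge r/8$.

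*Step 2: the barrier.* Let $K=10(p+1)$ and $f(r)=3(1-e^{-Kr})$. On the half-disc $G=\{|\zeta-k|<k/2,\ s>0\}\subset\Omega$, define
$$w=9Kk^{-\alpha}+\int_{k-2}^{k-1}w_c\,dc,\qquad w_c(\zeta)=f\big(\Phi((\zeta-c)/k)\big).$$
Since $\int_{k-2}^{k-1}|t-c|^{\alpha-1}dc\le3$, the gradient of $w$ is bounded and has vertical limits on the base of $G$. We record four properties.

(a) *We have $w\ge0$, $w(k)\le15Kk^{-\alpha}$, and $w>1$ on the arc of $G$.* For the last inequality, note that on the arc $|\zeta-c|\ge k/4$, so that $w_c\ge f(1/32)>1$.

(b) *We have $\operatorname{div}(t^{p+1}R\nabla w)\le0$ in $G$.* Indeed, $f''=-Kf'$ and $t\ge k/2$, so
$$\operatorname{div}(t^{p+1}R\nabla w_c)\le t^{p+1}k^{-2}f'\,|\nabla\Phi|\,\big(-K/5+2(p+1)\big)=0.$$

(c) *On the base, $\partial w+w\ge0$. Where $t>k-1$ and $w<1$, also $\partial w\ge1/k$.* The first inequality follows from $\partial w_c\ge-3Kk^{-\alpha}|t-c|^{\alpha-1}$. For the second, $f'=K(3-f)$ gives $\partial w\ge K(3-w)/(8k)$.

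(d) *On the part $t>k-1$ of the base, $e^{3(p+1)t/k}w'(t)$ is positive and nonincreasing.* There $\Phi'\ge\frac38$ and $\Phi''\le0$, so $w_c''\le-\frac{3K}{8k}w_c'$.

Let $\bar w=\min(w,1)$ in $G$ and $\bar w=1$ elsewhere. Define $\bar Y$ by
$$\bar Y_0=\bar w,\qquad \bar Y_j=0\quad(1\le j<k),\qquad \bar Y_j=\bar w(j)+1/j\quad(j\ge k).$$

*Step 3: comparison.* Property (d), with "nonnegative" in place of "positive", holds for $\bar w$ on $(k-1,2N)$. Thus, for $j\ge k$ and $0<r<1$,
$$\bar w(j+r)-\bar w(j)\le e^{-3(p+1)r/k}\big(\bar w(j)-\bar w(j-r)\big),\qquad\Big(\frac{j+r}{j-r}\Big)^{p+1}\le e^{3(p+1)r/k}.$$
Pairing the points $j\pm r$, we obtain
$$\int_\Gamma t^{p+1}\eta_j(\bar Y_j-\bar w)\,dt\ge\frac1j\int_\Gamma t^{p+1}\eta_j\,dt\ge j^p\qquad(j\ge k).\tag{5.4}$$
The function $\sum_j\eta_j(\bar w-\bar Y_j)$ equals $\bar w$ for $t\le k-1$. For $t>k-1$ it is at least $-1/k$, because $\bar w$ is concave and nondecreasing there. By (c),
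$$\partial w+\sum_j\eta_j(\bar w-\bar Y_j)\ge0\quad\text{on }\Gamma\cap\{\bar w<1\}.\tag{5.5}$$

Put $Z=(Y-\bar Y)^+$. Then $Z_1=\dots=Z_{k-1}=0$, and $Z_0$ vanishes where $\bar w=1$, in particular near the arc and outside $G$. Apply Green's formula on $G\cap\{s>\varepsilon\}$, use (b), and let $\varepsilon\to0$. This shows that the first term of $\mathcal B(\bar Y,Z)$ is at least $\int_\Gamma t^{p+1}(\partial w)Z_0\,dt$. By (5.4), (5.5) and (5.3),
$$\mathcal B(\bar Y,Z)\ge\sum_{j\ge k}j^pZ_j=\mathcal B(Y,Z).$$
Now (5.2) gives $Z=0$. Hence $\delta_k\le\bar Y_k\le(15K+1)k^{-\alpha}$. $\square$

**Theorem 5.3.** *Let $C$ and $h$ be as in Section 3. Suppose that $T$ is $\mathcal C^1$ near $C$, satisfies (1.1), and has a $\theta$-sectorial Jacobian at every point of $C$. There are matrices $M,P$, depending only on $p,\theta,N$, with which the method makes at most $11N$ evaluations and gives*
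$$\operatorname{gap}(\bar x)\le c_p\,\frac{L\,\Theta^{(p+1)/2}}{N^{(3p+1)/2-(p+1)\theta/\pi}}.$$

**Proof.** If $\theta=0$, then $T$ is the gradient of a convex function on $C$, and Theorem 4.2 applies. Otherwise take $M$ from (5.1) and $P=V^{-1}\operatorname{diag}(\delta_k)$. Then $P\mathbf 1=\mathbf 1$, and $P$ is nonnegative by Proposition 5.2. Moreover $W=\operatorname{diag}(d_k\delta_k)U$, so
$$W_{kk}P_{kk}^p=d_k\delta_k^{p+1}\le c_pN^{(p+1)\theta/\pi}.$$
By Proposition 5.1, $|\nu|\ge N^{p+1}/(p+1)$, and the pair is admissible with $\gamma=c_pN^{-(p+1)(1-\theta/\pi)}$. Apply Proposition 3.3. $\square$

## 6. A lower bound

We show that (1.2) cannot be improved, even if each evaluation reveals all derivatives of $T$. As in [2] and [15], the coordinates form a chain which can be uncovered only one at a time. The difficulty is to hide the later coordinates while keeping the angle equal to $\theta$ and the derivatives bounded independently of the length of the chain.

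**Theorem 6.1.** *Let $p,N\ge1$, $\theta\in[0,\pi/2]$, $L,R>0$ and $n\ge2N+2$. Let $C$ be the Euclidean ball of radius $R$ centered at $0\in\mathbb R^n$. Consider a deterministic method which evaluates $T$ and its derivatives at no more than $N$ points and returns $\bar x\in C$. There is a $\mathcal C^\infty$ operator of angle $\theta$ on $\mathbb R^n$, satisfying (1.1), for which*
$$\operatorname{gap}(\bar x)\ge c_p\,\frac{LR^{p+1}}{N^{(3p+1)/2-2\theta/\pi}}.$$

This matches Theorem 4.2, since $\Theta=R^2/2$ for $h=\frac12\|\cdot\|^2$ and $z_0=0$.

**Proof.** *Step 1: the operator.* Fix a smooth odd function $\chi$ such that $0<\chi'\le1$, $\chi(v)=v$ for $|v|\le1$, and $\chi'(v)=v^{-2}$ for $|v|\ge2$. Then
$$|\chi|\le\tfrac52,\qquad|\chi^{(l)}|\le c_l\,(\chi')^{(l+1)/2}\quad(l\ge2).\tag{6.1}$$
Put $\phi(v)=v-\chi(v)$, and let both functions act on vectors coordinatewise. Let $m=N+1$ and $b=2\theta/\pi$, and consider the $m\times m$ matrices
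$$K=I-S,\qquad Q=\tfrac18(I-S^\top)^b.$$
For $x\in\mathbb R^m$, define $v(x)$ and $T_0(x)$ by
$$Q\phi(v)+\chi(v)=4me_1-Kx,\qquad T_0(x)=-K^\top\phi(v(x)).\tag{6.2}$$
The matrix $Q$ is upper triangular, and $\frac18\phi+\chi$ is a diffeomorphism of $\mathbb R$. Back substitution therefore determines $v(x)$ uniquely and smoothly.

The relation $\Psi=\{(\phi(v),\chi(v)):v\in\mathbb R^m\}$ is a product of monotone relations on the line, so it is cyclically monotone. The matrix $Q$ has angle $\theta$, by Propositions 2.5 and 2.4(i). Since
$$T_0(x)=-K^\top(Q+\Psi)^{-1}(4me_1-Kx),$$
Proposition 2.3 shows that $T_0$ has angle $\theta$.

*Step 2: bounds on the derivatives.* By (2.4), $\|I-8Q\|\le1$. Also $K^\top=8(I-S^\top)^{1-b}Q$, with $\|(I-S^\top)^{1-b}\|\le2$. Hence, for all $\sigma$,
$$\|Q\sigma\|^2\le\tfrac14\langle\sigma,Q\sigma\rangle,\qquad\|K^\top\sigma\|\le8\langle\sigma,Q\sigma\rangle^{1/2}.\tag{6.3}$$

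Fix $x$ and a unit vector $d$. Let $v^j$ and $\sigma^j$ be the $j$-th derivatives at $t=0$ of $v(x+td)$ and $\phi(v(x+td))$. Put $\omega=\operatorname{diag}(\chi'(v(x)))^{1/2}$ and $y^j=\omega v^j$. We prove by induction that $\|y^j\|$ and $\mathcal E_j=\langle\sigma^j,Q\sigma^j\rangle$ are bounded by constants depending only on $j$.

By the chain rule, the $j$-th derivative of $\chi(v(x+td))$ has the form $\omega(y^j+f^j)$. Here $f^1=0$, and $f^j$ is a fixed linear combination of coordinatewise products
$$\omega^{-l-1}\chi^{(l)}(v)\,y^{j_1}\cdots y^{j_l},\qquad l\ge2,\quad j_1+\dots+j_l=j.$$
The Euclidean norm of a coordinatewise product is at most the product of the norms. Thus $\|f^j\|\le c_j$, by (6.1) and the induction hypothesis.

With $d^1=d$ and $d^j=0$ for $j\ge2$, differentiation of (6.2) gives
$$\sigma^j=v^j-\omega(y^j+f^j),\qquad Q\sigma^j+\omega(y^j+f^j)=-Kd^j.$$
Take the inner product of the second equation with $\sigma^j$, and use the first. By (6.3) and $\|K\|\le2$,
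$$\mathcal E_j+\langle y^j,y^j+f^j\rangle=\|Kd^j+Q\sigma^j\|^2-\langle K^\top\sigma^j,d^j\rangle\le8+\tfrac12\mathcal E_j+8\mathcal E_j^{1/2}.$$
This bounds $\mathcal E_j$ and $\|y^j\|$, and completes the induction.

The $p$-th derivative of $T_0$ in the direction $d$ is $-K^\top\sigma^p$, which is bounded by (6.3). So $T_0$ satisfies (1.1) on $\mathbb R^m$ with a constant $L_0$ depending only on $p$.

*Step 3: a test point.* Choose $r>0$ with $\phi(r)=m^b$, and put $u=m^bQ\mathbf 1+\chi(r)\mathbf 1$. Its entries are nonnegative by (2.4). Since
$$\mathbf 1^\top(I-S)^b\mathbf 1=a_m^{(1-b)}\le e\,m^{1-b},$$
their sum is at most $3m$. Define $y_k=4m-\sum_{j\le k}u_j\in[m,4m]$. Then $v(y)=r\mathbf 1$, so $T_0(y)=-m^be_m$. Consequently
$$\|y\|\le4m^{3/2},\qquad\langle T_0(y),x-y\rangle\ge m^{1+b}\quad\text{whenever }x_m=0.\tag{6.4}$$

*Step 4: hiding the coordinates.* Suppose that $x_j=0$ for all $j\ge k$. At points near $x$, the right side of the first equation in (6.2) has absolute value below $1$ in all coordinates $j>k$. Back substitution gives $\phi(v_j)=0$ for these $j$. Thus, near $x$, the operator $T_0$ depends only on the first $k$ coordinates and takes values in the span of $e_1,\dots,e_k$.

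Let $\lambda=4m^{3/2}/R$ and
$$T(x)=\frac L{L_0\lambda^p}\,U\,T_0(\lambda U^\top x),$$
where $U$ has orthonormal columns $U_1,\dots,U_m\in\mathbb R^n$. This operator has angle $\theta$ and satisfies (1.1).

We may assume that the method makes exactly $N$ queries $x^1,\dots,x^N$, and we write $x^m=\bar x$. Once $x^k$ is known, choose $U_k$ orthogonal to $x^1,\dots,x^k$ and to $U_1,\dots,U_{k-1}$. This is possible because $n\ge2m$. The later columns will also be orthogonal to $x^k$, so the answer at $x^k$ depends only on $U_1,\dots,U_k$. The construction is therefore consistent, and $(U^\top\bar x)_m=0$.

Testing the gap at $Uy/\lambda\in C$ and using (6.4), we conclude that
$$\operatorname{gap}(\bar x)\ge\frac{L\,m^{1+b}}{L_0\lambda^{p+1}}=\frac{LR^{p+1}}{4^{p+1}L_0}\,m^{-(3p+1)/2+b}.$$
Since $m\le2N$, the result follows. $\square$

## 7. Final remarks

Theorems 4.2 and 6.1 determine the optimal Euclidean rate of deterministic methods for every order and every angle, up to constants depending only on $p$. The method needs $\theta$, $L$, $\Theta$ and $N$ in advance. We make no claim about the arithmetic cost of (3.3), whose Taylor model need not be monotone when $p\ge3$.

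Under the Jacobian hypothesis alone, our answer is incomplete. By Proposition 2.4(ii), the lower bound applies to that class too. The loss with respect to the exponent $(3p+1)/2$ thus lies between $2\theta/\pi$ and $\min\{1,(p+1)\theta/\pi\}$. In particular, the optimal rate for general monotone operators is surpassed whenever $\theta<\pi/(p+1)$. We do not know the exact loss for this class when $p\ge2$ and $0<\theta<\pi/2$.

Finally, it is shown in [12] that the operator associated with the Lagrangian of a convex program with nonconstant constraints is not paramonotone. Its restrictions to compact convex sets on which (1.1) holds are nevertheless covered by Theorem 4.2 with $\theta=\pi/2$. The present method thus needs only monotonicity to drive the gap to zero, and the angle determines how fast it does so.
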